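# A SHORT PROOF FOR THE UNIFORM-BOUND REVERSE SELECTIVE CENTER PROBLEM ON TREES UNDER THE SUM-TYPE HAMMING DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A facility and a set of customers occupy vertices of a tree with $n$ vertices. Every edge can be shortened by any amount up to a common bound $\rho$, at a fixed nonnegative cost that depends on the edge. Etemad and Alizadeh stated that two problems are then solvable in $O(n^2)$ time: minimizing the largest facility–customer distance within a budget, and meeting a bound on this distance at minimum cost. We derive both statements from one elementary lemma, which gives the minimum cost for all distance bounds at once. The proof needs no auxiliary network, cuts or linear programming. We also show that the original minimum cut algorithms fail on a tree with four vertices, and that standard data structures reduce our running time to $O(n\log n)$ with unit-cost arithmetic and rounding.

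**Keywords:** Center Location, Reverse Optimization, Hamming Distance, Trees, Primal-Dual Method.

**MSC:** 90C27; 90B80; 90C35.

## 1. INTRODUCTION

A center location problem asks for a site whose farthest customer is as near as possible. When the facility already exists and cannot be moved, one may improve the network instead. This leads to *reverse* center problems, which come in two forms. Either a budget is given and the largest distance to a customer is minimized, or a bound on this distance is given and the cost is minimized.

In 1994, Berman et al. [3] showed that the reverse 1-center problem with linear costs is $\mathcal{NP}$-hard on general graphs. For trees, Zhang et al. [10] obtained an $O(n^2\log n)$ algorithm in 2000. Under the sum-type Hamming distance, each modified edge has a fixed cost, whatever the size of the change. For this cost, Tayyebi and Aman [9] reduced a uniform case of the related reverse shortest path problem on trees to a minimum cost flow problem.

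The closest work is that of Etemad and Alizadeh [5], who studied the *selective* model, in which the customers form any subset of the vertices of a tree. They handled the Chebyshev and bottleneck-type costs by direct formulas and binary search, and we do not revisit those cases. Their principal result concerns the sum-type Hamming distance. Here both forms are $\mathcal{NP}$-hard in general, but are solvable in $O(n^2)$ time when all edges have the same modification bound [5, Theorems 3.2 and 4.2]. Their argument adapts the method of [10] and uses a sequence of minimum cuts in an auxiliary network.

In this paper, we prove these two theorems by working on the tree itself. We repeatedly shorten an edge of least residual cost on the path to a farthest customer, and then discard unnecessary edges in reverse order. This scheme is classical. The subtraction of costs is the local ratio step of Bar-Yehuda and Even [1], and reverse deletion belongs to the primal-dual method; see Goemans and Williamson [6]. In dual terms, our first phase is a greedy path augmentation of the kind studied for series-parallel networks by Bein et al. [2] and accelerated by Booth and Tarjan [4]. None of these results is needed in the proof. Our contribution consists of two observations: reverse deletion is exact here, as one sees by looking at the last chosen edge of a path, and a single run of the first phase serves every distance bound.

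Section 2 states the models, and Section 3 contains the whole proof. Section 4 gives a counterexample to the algorithms of [5] and a faster implementation of ours. Section 5 concludes.

## 2. PROBLEM DEFINITION AND PRELIMINARIES

Let $T=(V,E)$ be a tree with $n$ vertices and edge lengths $\ell(e)$. Let $s\in V$ be the facility and $\mathcal V_c\subseteq V$ a nonempty set of customers. We write $P_v$ for the edge set of the path from $s$ to $v$, and $d(v)$ for its length.

Every edge length may be changed by any amount up to a common bound $\rho>0$. Decreasing the length of $e$ costs $w(e)\geqslant0$, regardless of the amount; this cost is called $\hat d(e)$ in [5]. Increasing a length also has a nonnegative cost and never helps. Moreover, an edge that is shortened at all may as well be shortened by $\rho$. A solution is therefore a set $S\subseteq E$ of shortened edges. Its cost, distances and objective value are

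$$w(S)=\sum_{e\in S}w(e),\qquad d_S(v)=d(v)-\rho\,|S\cap P_v|,\qquad \mathcal F(S)=\max_{v\in\mathcal V_c}d_S(v).$$

The two uniform-bound models of [5] are the following.

(i) The *objective-bounded* model $\mathrm{RSCP_{o-b}}$: given $\lambda$, minimize $w(S)$ subject to $\mathcal F(S)\leqslant\lambda$.

(ii) The *budget-constrained* model $\mathrm{RSCP_{b-c}}$: given $\mathcal B\geqslant0$, minimize $\mathcal F(S)$ subject to $w(S)\leqslant\mathcal B$.

As in [5], every edge admits the full reduction $\rho$. Since lengths are to stay nonnegative, this means that $\rho\leqslant\ell(e)$ for all $e$. The convention is necessary: if reductions were truncated to $\min\{\rho,\ell(e)\}$, a path with large $\rho$ would encode the $\mathcal{NP}$-hard knapsack problem [7].

Enlarging $S$ cannot increase $\mathcal F(S)$, so model (i) is feasible exactly when $\lambda\geqslant\mathcal F(E)$. One traversal of $T$ finds $\mathcal F(S)$ and a farthest customer in $O(n)$ time. We write $\lceil x\rceil_+=\max\{0,\lceil x\rceil\}$, and count each arithmetic operation, comparison and rounding as one step.

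## 3. OPTIMAL ALGORITHMS FOR THE UNIFORM-BOUND MODELS

### 3.1. The objective-bounded problem

The first phase grows edge sets $A_i=\{e_1,\dots,e_i\}$ and maintains residual costs $r(e)$. It depends on neither $\lambda$ nor $\mathcal B$.

**Algorithm 1** (selects the candidate edges)

**Begin**

**Step 1.** Set $A_0=\emptyset$, $r=w$ and $i=1$.

**Step 2.** If $\mathcal F(A_{i-1})=\mathcal F(E)$, set $m=i-1$ and stop.

**Step 3.** Set $D_i=\mathcal F(A_{i-1})$, choose a customer $z_i$ with $d_{A_{i-1}}(z_i)=D_i$, and set $Q_i=P_{z_i}\setminus A_{i-1}$.

**Step 4.** Choose $e_i\in Q_i$ of least residual cost, set $\varepsilon_i=r(e_i)$, and subtract $\varepsilon_i$ from $r(e)$ for all $e\in Q_i$.

**Step 5.** Set $A_i=A_{i-1}\cup\{e_i\}$, increase $i$ by one, and go to Step 2.

**End**

The set $Q_i$ is nonempty, since otherwise $D_i=d_E(z_i)\leqslant\mathcal F(E)$ and the algorithm would have stopped. Each round adds a new edge, so $m<n$. The residual costs stay nonnegative, and at the end they vanish on $A_m$. Hence $\varepsilon_i\geqslant 0$, and summing $w(e)=r(e)+\sum_{i:\,e\in Q_i}\varepsilon_i$ over any set $S\subseteq E$ gives

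$$w(S)\geqslant\sum_{i=1}^m\varepsilon_i\,|S\cap Q_i|,\qquad\text{with equality if } S\subseteq A_m. \tag{1}$$

**Algorithm 2** (discards unnecessary edges for a bound $\lambda\geqslant\mathcal F(E)$)

**Begin**

**Step 1.** Set $S=A_m$.

**Step 2.** For $j=m,m-1,\dots,1$, delete $e_j$ from $S$ if $\mathcal F(S\setminus\{e_j\})\leqslant\lambda$.

**Step 3.** Return $S_\lambda=S$.

**End**

Since $\mathcal F(A_m)=\mathcal F(E)$, the inequality $\mathcal F(S)\leqslant\lambda$ holds throughout Algorithm 2.

**Lemma 3.1.** *For every $\lambda\geqslant\mathcal F(E)$, the set $S_\lambda$ is optimal for the uniform-bound $\mathrm{RSCP_{o-b}}$ model, and its cost is*

$$C(\lambda)=\sum_{i=1}^m\varepsilon_ik_i,\qquad\text{where}\quad k_i=\left\lceil\frac{D_i-\lambda}{\rho}\right\rceil_+ . \tag{2}$$

*Proof.* If $\mathcal F(S)\leqslant\lambda$, then for every $i$,

$$\lambda\geqslant d_S(z_i)\geqslant d_{S\cup A_{i-1}}(z_i)=D_i-\rho\,|S\cap Q_i| .$$

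Thus $|S\cap Q_i|\geqslant k_i$, and (1) gives $w(S)\geqslant C(\lambda)$. By the equality case of (1), it remains to show that $|S_\lambda\cap Q_i|\leqslant k_i$ for every $i$.

Suppose that $|S_\lambda\cap Q_i|>k_i$, and let $e_j$ be the last edge of $S_\lambda\cap Q_i$ on the path from $s$ to $z_i$. Then $j\geqslant i$, because $Q_i$ is disjoint from $A_{i-1}$. So when Algorithm 2 examines $e_j$, the current set $S$ contains both $A_{i-1}$ and $S_\lambda$.

Let $v$ be a customer. If $e_j\notin P_v$, then deleting $e_j$ does not change the distance to $v$. If $e_j\in P_v$, then $P_v$ also contains all the other edges of $S_\lambda\cap Q_i$. There are at least $k_i$ of them and none lies in $A_{i-1}$, so

$$d_{S\setminus\{e_j\}}(v)\leqslant d_{A_{i-1}}(v)-\rho k_i\leqslant D_i-\rho k_i\leqslant\lambda .$$

Hence Algorithm 2 deletes $e_j$, contradicting $e_j\in S_\lambda$. □

Each algorithm has fewer than $n$ rounds, and each round takes $O(n)$ time. This proves Theorem 4.2 of [5]:

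**Theorem 3.2.** *On a tree with $n$ vertices and under the sum-type Hamming distance, $O(n^2)$ time suffices to solve the uniform-bound $\mathrm{RSCP_{o-b}}$ model or to detect its infeasibility.*

### 3.2. The budget-constrained problem

Let $\lambda^*$ be the optimal value for the budget $\mathcal B$, and run Algorithm 1 once. By Lemma 3.1,

$$\lambda^*\leqslant\lambda\quad\Longleftrightarrow\quad\lambda\geqslant\mathcal F(E)\ \text{ and }\ C(\lambda)\leqslant\mathcal B. \tag{3}$$

Formula (2) lets us perform this test in $O(n)$ time. Two lists of at most $n$ tests each locate $\lambda^*$.

First, $\mathcal F(E)\leqslant\lambda^*\leqslant\mathcal F(\emptyset)\leqslant\mathcal F(E)+(n-1)\rho$. Let $\mu$ be the least of the numbers

$$\mathcal F(E)+j\rho,\qquad j=0,\dots,n-1, \tag{4}$$

that passes the test. Then $\mu-\rho<\lambda^*\leqslant\mu$.

Second, $\lambda^*=d(v)-k\rho$ for some customer $v$ and some integer $k\geqslant0$, and the preceding inequalities determine $k$ from $v$. Hence $\lambda^*$ is the least of the numbers

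$$d(v)-\rho\left\lceil\frac{d(v)-\mu}{\rho}\right\rceil_+,\qquad v\in\mathcal V_c, \tag{5}$$

that passes the test.

Algorithm 2 now returns a set $S_{\lambda^*}$ with $\mathcal F(S_{\lambda^*})\leqslant\lambda^*$ and cost $C(\lambda^*)\leqslant\mathcal B$, which is therefore optimal. We have used each algorithm once and made at most $2n$ tests. This proves Theorem 3.2 of [5]:

**Theorem 3.3.** *On a tree with $n$ vertices and under the sum-type Hamming distance, $O(n^2)$ time suffices to solve the uniform-bound $\mathrm{RSCP_{b-c}}$ model.*

## 4. COMPARISON AND IMPLEMENTATION

Nothing in this section is needed for Theorems 3.2 and 3.3.

### 4.1. The minimum cut algorithms

The algorithms of [5] join each leaf to a new sink $t$. The arc from a leaf $z$ can be shortened free of charge until its slack $\mathcal F(\emptyset)-d(z)$ is used up, after which its capacity is prohibitive. A tree edge has capacity $w(e)$ initially, and capacity $0$ while it is partly shortened. Each round pays for a minimum $s$–$t$ cut and shortens its arcs until one reaches its bound. No payment is ever withdrawn, and this can prevent optimality.

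Take $\rho=2$, customers $a$ and $b$, and the following tree.

| edge | $sp$ | $pa$ | $pb$ |
|---|---|---|---|
| length | 2 | 3 | 2 |
| cost | 3 | 2 | 2 |

Here $d(a)=5$ and $d(b)=4$. The first minimum cut is $\{pa,bt\}$. It costs $2$, lowers the objective value to $4$, and uses up the slack of $b$. The next minimum cut is $\{pa,pb\}$ and costs another $2$.

For $\mathcal B=3$, Algorithm 1 of [5] therefore stops at the value $4$. For $\lambda=3$, Algorithm 2 of [5] pays $4$. Both answers are suboptimal, since shortening $sp$ alone gives the value $3$ at cost $3$. Thus the two theorems of [5] are true, but the algorithms given there do not establish them.

On this instance, our first phase selects $pa,sp,pb$ with $(D_i,\varepsilon_i)=(5,2),(4,1),(2,1)$. Formula (2) gives $C(3)=3$, and reverse deletion leaves $S_3=\{sp\}$.

### 4.2. A faster implementation

*The search.* The test (3) is monotone in $\lambda$. After sorting, binary search in the lists (4) and (5) needs $O(\log n)$ tests and $O(n\log n)$ time. Every rounded value that we use lies in $\{0,\dots,n-1\}$, so it can also be found by $O(\log n)$ comparisons. In particular, the $O(n^2)$ bounds of Section 3 remain valid without a rounding operation.

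*The distances.* List the customers in depth-first order from $s$. Those with $e\in P_v$ form an interval, and inserting or deleting $e$ adds $-\rho$ or $\rho$ to their distances. Build a balanced binary tree on the list, storing at each node an additive offset and the maximum over its subtree. Adding a constant on an interval and finding a farthest customer then take $O(\log n)$ time each. This covers Algorithm 2 and the computation of $D_i$ and $z_i$.

*The residual costs.* The dynamic trees of Sleator and Tarjan [8] store a rooted tree with real edge costs and can be built in $O(n\log n)$ time. In $O(\log n)$ time they find a cheapest edge of $P_v$ together with its cost, or add a constant to all costs on $P_v$.

We apply these operations to $P_{z_i}$ without listing $Q_i$. After round $i$, we raise the stored cost of $e_i$ by $2w(E)+1$, using two path additions. All the amounts subtracted in Step 4 total $\sum_i\varepsilon_i\leqslant\sum_i w(e_i)\leqslant w(E)$. A selected edge therefore keeps a stored cost above $w(E)$, while every other edge has stored cost $r(e)\leqslant w(E)$. Hence a cheapest edge of $P_{z_i}$ is a valid choice of $e_i$, and Step 4 takes $O(\log n)$ time.

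Combining the three parts, we obtain

**Theorem 4.1.** *With unit-cost arithmetic and rounding, both uniform-bound models on a tree with $n$ vertices under the sum-type Hamming distance can be solved in $O(n\log n)$ time.*

## 5. CONCLUSION

For trees in which every edge can be shortened by the same amount at a fixed cost, one greedy pass determines the whole trade-off between cost and largest distance, in the form (2). The two quadratic-time theorems of [5] follow directly, and standard data structures lower the running time to $O(n\log n)$.

The proof of Lemma 3.1 uses the fact that customers behind an edge share the entire path up to that edge. It would be interesting to know whether a similar formula holds on unicyclic graphs or cacti, where this property fails.
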